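# Provable deflation by subspace compression in limited memory MM-GKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limited memory majorization-minimization generalized Krylov subspace method (LM-MM-GKS) of Pasha, de Sturler, and Kilmer solves smoothed $\ell_2$–$\ell_1$ problems by alternately enlarging and compressing a search space. Its convergence proof uses only the current iterate and gradient. We ask what the other retained vectors contribute.

We show that truncated SVD compression removes leading singular values of the forward operator from the global convergence rate. No spectral gap is needed, and the retained vectors need not approximate eigenvectors. If the space is enlarged with the residual of the original MM-GKS method, compression also removes large eigenvalues created by the changing weights. Near a nondegenerate solution with fewer active kinks than stored vectors (by a margin of four), the iteration count is then bounded independently of the smoothing parameter.

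Examples show that the first rate is optimal up to a constant in its main range, and that solution-oriented compression has no such guarantee. They also show that the modified search direction of LM-MM-GKS loses the uniformity in the smoothing parameter.

## 1. Introduction

In this paper, we determine how compression affects the convergence rate of limited memory methods for edge-preserving reconstruction. Given a forward operator $A$ with $n$ columns, data $d$, a regularization matrix $\Psi\ne0$, and fixed $\lambda,\epsilon>0$, the problem is to minimize

$$
J(x)=\tfrac12\|Ax-d\|^2+\lambda\sum_i\eta_i(x),\qquad \eta_i(x)=\sqrt{(\Psi x)_i^2+\epsilon^2}. \tag{1.1}
$$

MM-GKS [7, 9] minimizes a quadratic majorant of $J$, with Hessian $Q_k$, over a space that gains one vector per iteration. To bound the storage, Buccini and Reichel [1] restart the method. Pasha, de Sturler, and Kilmer [12] instead compress the space from $k_{\max}$ to $k_{\min}$ vectors, usually by a truncated SVD (tSVD). They also enlarge it with the gradient of $J$, in place of the residual computed with the old weights.

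They prove that each step decreases $J$ by at least $\|\nabla J\|^2/(2\bar\mu)$, where $\bar\mu=\sup_k\|Q_k\|$. This is the guarantee of steepest descent, and it is the same for every compression rule and every memory size. The linear rate of Chouzenoux and Pesquet [3] for MM subspace methods likewise has an a priori bound that involves the largest eigenvalue. Neither result shows that the retained vectors help.

For a fixed matrix, tSVD compression is a form of thick restarting [16]. Bounds for deflated and recycling solvers are usually stated in terms of the quality of a given subspace [8, 11, 13]. Here that quality is unknown, and the matrix changes at every step. The closest result we know is that of Doikov, Stich, and Jaggi [4], who remove leading Hessian eigenvalues from the complexity of a gradient method. They use a separate eigenvector computation, whose error enters their bound.

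We study the *discarded* vectors instead. They have small Rayleigh quotients, and with bounded memory almost everything that enters the space must later leave it. This constrains the vectors that enter. The trace and determinant potentials that make this precise are in the spirit of quasi-Newton analysis [2].

Write $p=k_{\min}-2$ and $s=k_{\max}-k_{\min}$. Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the singular values of $A$, let $\beta$ bound the regularization part of $Q_k$, and let $\mu$ be a quadratic growth constant of $J$. Our results are the following.

1. With tSVD compression, $\bar\mu$ can be replaced, on average, by the geometric mean of $\sigma_i^2+3\beta$ over $p<i\le p+s$ (Theorem 3.3).
2. For $s\ge2$, after $O(k_{\max})$ iterations, the worst-case number of iterations per digit is of the exact order
$$
1+\frac\beta\mu+\frac{\sigma_{p+1}}{\sqrt\mu}+\frac{\sigma_{p+1}^2}{s\mu}.
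$$
The leading $k_{\max}-4$ singular values can be removed from the rate, but the leading $k_{\max}-2$ cannot (Theorems 4.5 and 5.2).
3. With the original residual, the leading eigenvalues of the changing matrices $Q_k$ are removed as well. Convergence near a nondegenerate $\ell_1$ solution $x^\circ$ is then uniform in $\epsilon$ if $\Psi x^\circ$ has at most $k_{\max}-4$ zeros. With two more zeros, order $1/\epsilon$ iterations may be needed (Corollary 4.6 and Example 5.4).
4. The deflation fails for solution-oriented compression (Example 5.3). The uniformity in $\epsilon$ fails for the search direction of [12], even when $\Psi$ has one row (Theorem 5.5).

Section 2 describes the method. Section 3 proves the bound on the gradient, and Section 4 proves the linear rates. Section 5 contains the examples, and Section 6 lists open questions.

## 2. Background

We work in exact arithmetic and assume $\mathcal N(A)\cap\mathcal N(\Psi)=\{0\}$. Then $J$ has a unique minimizer $x^*$, with value $J^*$. We write $P_S$ for the orthogonal projector onto $S$, and $\theta_i(Q)$ for the $i$th largest eigenvalue of $Q$.

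### 2.1. The majorant and the two search directions

The adaptive quadratic majorant at $x_k$ is

$$
\mathcal Q(x,x_k)=J(x)+\frac\lambda2\sum_i\frac{(\eta_i(x)-\eta_i(x_k))^2}{\eta_i(x_k)}. \tag{2.1}
$$

Its Hessian is $Q_k=A^TA+B_k$, where $B_k=\lambda\Psi^T\operatorname{diag}(\eta(x_k))^{-1}\Psi$. We set

$$
\beta=\sup_k\|B_k\|\le\lambda\|\Psi\|^2/\epsilon .
$$

The *updated direction* of [12] and the *lagged direction* of [7, 9] are, respectively,

$$
g_k=Q_kx_k-A^Td=\nabla J(x_k),\qquad r_k=Q_{k-1}x_k-A^Td .
$$

### 2.2. Expansion and compression

Let $p\ge0$, $s\ge1$, and $n\ge p+s+2$. Start with any space $V_0$ of dimension $p+2$ containing $x_0$ and $g_0$. For $k=1,2,\dots$, perform three steps.

1. Let $x_k$ minimize $\mathcal Q(\cdot,x_{k-1})$ over $V_{k-1}$.
2. If $s$ divides $k$, choose a $p$-dimensional $W_k\subset V_{k-1}$ and set $U_k=W_k+\operatorname{span}\{x_k\}$. Otherwise set $U_k=V_{k-1}$.
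3. Obtain $V_k$ by appending the chosen direction, $g_k$ or $r_k$, to $U_k$.

If an appended vector is linearly dependent on the space, we replace it by any independent one, taken from $V_{k-1}$ in step 2. The indices $cs,\dots,cs+s-1$ form a *cycle*. At a compression, $V_{k-1}$ has dimension $p+s+1$, and the *discarded space* $Z_k=V_{k-1}\cap U_k^\perp$ has dimension $s$.

With the updated direction, this is the main loop of [12, Algorithms 3.1–3.3] with fixed $\lambda$ and no stopping tests. An implementation that performs one more solve before compressing corresponds to replacing $s$ by $s+1$.

In tSVD compression, $W_k$ is spanned by the $p$ leading Ritz vectors of $Q_{k-1}$ on $V_{k-1}$. Indeed, the stacked triangular factors decomposed in [12, Section 5] have the projection of $Q_{k-1}$ as their Gram matrix. Solution-oriented compression (SOC) keeps the $p$ orthonormal basis vectors with the largest coefficients in $x_k$, provided these exceed a tolerance. We use tSVD unless stated otherwise. The case $p=0$ is a restart.

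### 2.3. The decrease in one step

For $k\ge1$, define $y_k=x_{k+1}-x_k$, $e_k=r_k-g_k$, and

$$
D_k=y_k^TQ_ky_k,\qquad E_k=2\big(\mathcal Q(x_k,x_{k-1})-J(x_k)\big),
$$

$$
\Delta_k=\mathcal Q(x_k,x_{k-1})-J^*,\qquad \delta_k=\Delta_k-\Delta_{k+1}.
$$

Let $h_k$ be the chosen direction after orthogonalization against $U_k$. Write $h_k=\|h_k\|v_k$, where the unit vector $v_k$ spans $V_k\cap U_k^\perp$, and put $f_k=g_k-h_k$. Within a cycle, the $v_k$ are orthonormal.

**Lemma 2.1.** *For any compression rule and $k\ge1$:*

1. *$r_{k+1}=g_k+Q_ky_k$ is orthogonal to $V_k$.*
2. *$\delta_k=(D_k+E_k)/2$ and $J(x_k)-J^*\le\Delta_k\le J(x_{k-1})-J^*$.*
3. *$|e_k^Tz|^2\le E_k\,z^TB_{k-1}z$ for all $z$. Hence $e_k^TQ_{k-1}^{-1}e_k\le E_k$ and $\|e_k\|^2\le\beta E_k$.*
4. *$f_k=-e_k$ for the lagged direction, and $f_k=-P_{U_k}e_k$ for the updated one. In both cases $\|f_k\|^2\le\beta E_k$.*

*Proof.* Part 1 is the optimality condition for $x_{k+1}$. Since $x_k\in V_k$, it gives $\mathcal Q(x_{k+1},x_k)=J(x_k)-D_k/2$. This identity also holds for $k=0$, and part 2 follows.

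For part 3, put $\eta=\eta(x_{k-1})$ and $\eta'=\eta(x_k)$. Then

$$
e_k^Tz=\lambda\sum_i\frac{(\Psi x_k)_i}{\eta_i'}\,\frac{\eta_i'-\eta_i}{\eta_i}\,(\Psi z)_i .
$$

The first factor has modulus at most one, so Cauchy–Schwarz and (2.1) give the claim. Part 4 follows from $r_k\perp V_{k-1}\supset U_k$. ∎

**Remark 1.** Convergence itself does not require the updated direction. Parts 1–3 use only $x_k\in V_k$. If also $r_k\in V_k$, then $\|r_k\|^2=r_k^T(e_k-Q_ky_k)$, so

$$
\|r_k\|\le(\bar\mu D_k)^{1/2}+(\beta E_k)^{1/2}.
$$

The right side tends to zero, as does $e_k$. If $r_k\in V_k$ infinitely often, then $g_k\to0$ along those indices, and monotonicity gives $x_k\to x^*$. For (1.1), this covers restarting from the current iterate as in [1].

## 3. Replacing the largest eigenvalue

Let $G=A^TA+2\beta I$. For a subspace $S$, let $\det_SG$ be the determinant of the projection of $G$ onto $S$ in an orthonormal basis. The Schur complement formula gives

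$$
\gamma_k:=\frac{\det_{V_k}G}{\det_{U_k}G}=\min_{z\in v_k+U_k}z^TGz. \tag{3.1}
$$

This number takes the place of $\bar\mu$ in a single step.

**Lemma 3.1.** *With the updated direction and any compression rule, $\delta_k\ge\|g_k\|^2/(2\gamma_k)$.*

*Proof.* Let $z=v_k+u$ attain (3.1). Since $f_k\in U_k$, Lemma 2.1 gives

$$
\|h_k\|+f_k^Tu=g_k^Tz=-y_k^TQ_kz .
$$

By Cauchy–Schwarz and $\|u\|^2=\|z\|^2-1$,

$$
\|h_k\|^2\le(D_k+E_k)\big(z^TQ_kz+\beta\|u\|^2\big)\le2\delta_k(\gamma_k-\beta).
$$

Adding $\|f_k\|^2\le2\beta\delta_k$ proves the claim. ∎

Individual values of $\gamma_k$ can be large, but tSVD controls their product. Put

$$
\gamma=\prod_{i=p+1}^{p+s}(\sigma_i^2+3\beta)^{1/s},\qquad \kappa=1+\frac{\sigma_1^2}{2\beta}.
$$

**Lemma 3.2.** *If $K$ is a positive multiple of $s$, then $\prod_{k=s}^{s+K-1}\gamma_k\le\kappa^{p+1}\gamma^K$.*

*Proof.* A discarded space $Z_k$ is orthogonal to the $p$ leading Ritz vectors. By interlacing, the $i$th eigenvalue of $Q_{k-1}$ projected onto $Z_k$ is at most $\theta_{p+i}(Q_{k-1})\le\sigma_{p+i}^2+\beta$. Since $G\preceq Q_{k-1}+2\beta I$, we get $\det_{Z_k}G\le\gamma^s$.

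For the cycle starting at $a$, Fischer's determinant inequality now gives

$$
\prod_{k=a}^{a+s-1}\gamma_k=\frac{\det_{V_{a+s-1}}G}{\det_{U_a}G}\le\gamma^s\,\frac{\det_{U_{a+s}}G}{\det_{U_a}G}.
$$

These ratios telescope. The first and last spaces have dimension $p+1$, and $G$ has condition number at most $\kappa$. ∎

**Theorem 3.3.** *With the updated direction and tSVD compression, every positive multiple $K$ of $s$ satisfies*

$$
\min_{s\le k<s+K}\|\nabla J(x_k)\|^2\le\kappa^{(p+1)/K}\,\frac{2\gamma\,(J(x_0)-J^*)}{K}.
$$

*Proof.* Lemmas 2.1 and 3.1 give $\sum_k\|g_k\|^2/\gamma_k\le2(J(x_0)-J^*)$. Lemma 3.2 and the arithmetic–geometric mean inequality give $\sum_k1/\gamma_k\ge K\kappa^{-(p+1)/K}/\gamma$. ∎

The corresponding bound from [12, Section 6] is $2\bar\mu(J(x_0)-J^*)/K$. In Theorem 3.3, the $p$ leading singular values enter only through a factor that is at most $2$ once $K\ge(p+1)\log_2\kappa$.

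## 4. Linear convergence

We next remove this factor, quantify the benefit of long cycles, and allow the large eigenvalues to come from the weights. Let $s\ge2$, fix $j$ with $p\le j\le p+s-2$, and put

$$
m=p+s-j\ge2,\qquad\omega=s/m .
$$

Let $\mu>0$ satisfy $\mu\|x_k-x^*\|^2\le2\Delta_k$ for all $k\ge1$. Such a number exists because $J$ is strongly convex on its compact level sets. If $A$ has full column rank, we may take $\mu=\sigma_n^2$.

We use a theorem of Stewart [14] and Todd [15]: if $X$ has full column rank, then $\|(X^TDX)^{-1}X^TD\|$ is bounded over all positive definite diagonal $D$. Let $\chi$ be the supremum when $X$ is formed by stacking $A$, $I$, and $\Psi$. It depends only on $A$ and $\Psi$.

We treat two settings together.

**(a)** Either direction is used. Set $\tau=\sigma_{j+1}^2+\beta$, $\nu=\max\{1,\beta/\mu\}$, and $\Theta=0$.

**(b)** The lagged direction is used. Let $\tau\ge\sup_k\theta_{j+1}(Q_k)$, set $\Theta=\tau\chi^2J(x_0)/\lambda^2$, and let $\nu\ge1$ satisfy

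$$
(x_k-x^*)^TB_{k-1}(x_k-x^*)\le2\nu\Delta_k\qquad(k\ge1). \tag{4.1}
$$

The values of $\tau$ and $\nu$ in (a) are admissible in (b), but (b) may allow much smaller ones.

### 4.1. The vectors that enter the space

Put $\Lambda=8\tau$. In setting (a), let $N_k=(I+A^TA/\Lambda)^{-1}$ and $\rho_k=0$. In setting (b), let

$$
N_k=(I+Q_k/\Lambda)^{-1},\qquad \rho_k=\frac{\Lambda\chi^2}{\lambda}\|\eta(x_k)-\eta(x_{k-1})\|_1 .
$$

The matrix $N_k$ damps the directions of large curvature. In both settings,

$$
(I+Q_k/\Lambda)^{-1}\preceq N_k\preceq I,\qquad N_k\preceq\Lambda Q_k^{-1}. \tag{4.2}
$$

In (a), the last inequality follows from $B_k\preceq\Lambda I$. Although the weights can change by amounts of order $1/\epsilon$, the matrices $N_k$ change slowly on average.

**Lemma 4.1.** *For $1\le a\le b$, there are matrices $\underline N$ and $\overline N$ such that*

$$
0\preceq\underline N\preceq N_k\preceq\overline N\quad(a-1\le k\le b),\qquad \operatorname{tr}(\overline N-\underline N)\le\sum_{k=a}^b\rho_k .
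$$

*Moreover, any $K$ consecutive values of $\rho_k$ sum to at most $12\Theta\sqrt K$.*

*Proof.* Only setting (b) needs an argument. Regard $N$ as a function of the positive vector $\eta$, and let $\psi_i^T$ be row $i$ of $\Psi$. Then

$$
\frac{\partial N}{\partial\eta_i}=\frac\Lambda\lambda\,q_iq_i^T,\qquad q_i=\frac{\lambda}{\Lambda\eta_i}N\psi_i .
$$

The vector $q_i$ is a column of $(X^TDX)^{-1}X^TD$ for $D=\operatorname{diag}(I,\Lambda I,\lambda/\eta)$, so $\|q_i\|\le\chi$. Thus $N$ increases with each $\eta_i$, and its trace has derivative at most $\Lambda\chi^2/\lambda$. Take $\underline N$ and $\overline N$ to be the values of $N$ at the componentwise minimum and maximum of $\eta(x_{a-1}),\dots,\eta(x_b)$.

For the last claim, Cauchy–Schwarz and $\lambda\sum_i\eta_i(x_{k-1})\le J(x_0)$ give

$$
\lambda\|\eta(x_k)-\eta(x_{k-1})\|_1\le(J(x_0)E_k)^{1/2}.
$$

Since $\sum_kE_k\le2J(x_0)$, the sum of the $\rho_k$ is at most $8\Theta\sqrt{2K}$. ∎

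Define $c_k=v_k^TN_kv_k-\rho_k$, so that $c_k\le1$.

**Lemma 4.2.** *Let $K$ be a multiple of $s$ with*

$$
K\ge\max\{16\omega(p+1),\ (384\,\omega\Theta)^2\}, \tag{4.3}
$$

*and put $M=K/\omega$. Then $\sum_{k=s}^{s+K-1}c_k\ge3M/4$.*

*Proof.* Consider a compression of $V_k$. The Ritz vectors numbered $j+1,\dots,p+s+1$ span a space of dimension $m+1$. It is orthogonal to $W_{k+1}$, and its Rayleigh quotients for $Q_k$ are at most $\tau$. Its intersection with $Z_{k+1}$ therefore has dimension at least $m$. A unit vector $z$ in this intersection satisfies

$$
z^TN_kz\ge\frac1{1+z^TQ_kz/\Lambda}\ge\frac89,
$$

by (4.2) and Cauchy–Schwarz. Hence $\operatorname{tr}(N_kP_{Z_{k+1}})\ge8m/9$.

Let $\Phi_k=\operatorname{tr}(N_{k-1}P_{U_k})$, and put $Z_{k+1}=\{0\}$ when no compression occurs. Lemma 4.1 with $a=b=k$ gives

$$
\Phi_{k+1}+\operatorname{tr}(N_kP_{Z_{k+1}})=\operatorname{tr}(N_kP_{V_k})\le\Phi_k+\rho_k+v_k^TN_kv_k .
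$$

Sum over $s\le k<s+K$. There are $K/s$ compressions, $\Phi_s\le p+1$, and $\Phi_{s+K}\ge0$. Thus

$$
\sum_kc_k\ge\tfrac89M-(p+1)-24\Theta\sqrt K .
$$

By (4.3), each subtracted term is at most $M/16$. ∎

### 4.2. Progress within a cycle

A *window* is a set $I$ of consecutive positive indices in one cycle. Write $\delta_I=\sum_{k\in I}\delta_k$. The next lemma shows that orthogonal directions of small curvature can be generated only if the functional decreases.

**Lemma 4.3.** *If a window $I$ satisfies $\sum_{k\in I}c_k\ge5/4$, then some convex combination $h_I$ of the $h_k$, $k\in I$, satisfies*

$$
\|h_I\|^2\le320\,\tau\,|I|\,\delta_I .
$$

*Proof.* We may assume that no $h_k$ vanishes. Let $I=\{a,\dots,b\}$ and take $\underline N$ from Lemma 4.1. Because the $v_k$ are orthonormal,

$$
\sum_{k\in I}v_k^T\underline Nv_k\ge\sum_{k\in I}v_k^TN_kv_k-\operatorname{tr}(\overline N-\underline N)\ge\frac54 .
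$$

Set $S=\sum_{k\in I}\|h_k\|^{-2}$, $\alpha_k=\|h_k\|^{-2}/S$, and $h_I=\sum\alpha_kh_k$. Then $\|h_I\|^2=1/S$. Write $|z|^2=z^T\underline Nz$. We have $\sum\alpha_k|h_k|^2\ge5/(4S)$ and $|h_I|^2\le1/S$. A mean minimizes the mean squared distance, so

$$
\tfrac14\|h_I\|^2\le\sum_{k\in I}\alpha_k|h_k-h_I|^2\le\max_{k\in I}|h_k-g_a|^2. \tag{4.4}
$$

By Lemma 2.1,

$$
h_k-g_a=\sum_{i=a}^{k-1}(Q_iy_i-e_{i+1})-f_k .
$$

For $i\in I$, that lemma and (4.2) give $|Q_iy_i|^2\le\Lambda D_i$ and $|e_i|^2\le\Lambda E_i$. Also $|f_i|^2\le\Lambda E_i$. In setting (a) this holds because $\beta\le\Lambda$, and in setting (b) because $f_i=-e_i$. Therefore

$$
|h_k-g_a|\le\sqrt\Lambda\sum_{i\in I}\big(\sqrt{D_i}+2\sqrt{E_i}\big)\le(10\Lambda|I|\delta_I)^{1/2}.
$$

Substitution in (4.4) completes the proof. ∎

To combine windows, we sum orthogonal vectors that all correlate with the error. This idea goes back to Nemirovski and Yudin [10].

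**Lemma 4.4.** *Suppose the window $\{a,\dots,b\}$ contains $t$ disjoint windows $I$, each with a convex combination satisfying $\|h_I\|^2\le L\delta_I$. If $\Delta_a>0$, then $\xi=1-\Delta_{b+1}/\Delta_a$ satisfies*

$$
\xi\ge\min\Big\{\frac12,\ \frac t{24\nu},\ \frac{t^2\mu}{128L}\Big\}.
$$

*Proof.* Lemma 2.1 and the choice of $\nu$ give, in either setting,

$$
f_k^T(x_k-x^*)\le(2\nu E_k\Delta_k)^{1/2}\le\Delta_k/2+\nu E_k .
$$

Convexity gives $g_k^T(x_k-x^*)\ge\Delta_k-E_k/2$. For $a\le k\le b$, both $x_a$ and $x_k$ lie in $U_k$, which is orthogonal to $h_k$. Consequently,

$$
h_k^T(x_a-x^*)\ge\Delta_{b+1}/2-3\nu\delta_k .
$$

The vectors $h_I$ are mutually orthogonal, so their sum has squared norm at most $L\xi\Delta_a$. Take its inner product with $x_a-x^*$ and divide by $\Delta_a$. This yields

$$
t(1-\xi)/2\le3\nu\xi+(2L\xi/\mu)^{1/2}.
$$

If $\xi\le1/2$, one of the two terms on the right is at least $t/8$. ∎

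### 4.3. The convergence theorem

**Theorem 4.5.** *There is an absolute constant $C$ such that, in either setting, every multiple $K$ of $s$ satisfying (4.3) gives*

$$
J(x_{s+K})-J^*\le e^{-K/(CR)}\,(J(x_0)-J^*),\qquad R=\omega\Big(\nu+\sqrt{\frac{\omega\tau}\mu}+\frac{\omega\tau}{m\mu}\Big).
$$

*In particular, if $j\le p+s/2$, then $R=O\big(\nu+\sqrt{\tau/\mu}+\tau/(s\mu)\big)$.*

*Proof.* We may assume $\Delta_{s+K}>0$. Scan each cycle in $s\le k<s+K$, closing a window whenever the running sum of the $c_k$ first reaches $5/4$. Each closed window has sum below $9/4$. The unfinished parts contribute at most $(5/4)K/s\le5M/8$ in total. By Lemma 4.2, there are at least $M/18$ closed windows.

At most $M/36$ of them are longer than $36\omega$. By Lemma 4.3, at least $M/36$ therefore satisfy $\|h_I\|^2\le L\delta_I$ with $L=11520\,\omega\tau$.

Within each cycle, collect these windows in successive groups of size

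$$
t=\min\{\lceil m/72\rceil,\lceil\sqrt{L/\mu}\rceil\}.
$$

At most $t-1\le m/72$ windows per cycle are left over, so there are at least $M/(72t)$ groups. By Lemma 4.4, each group multiplies $\Delta$ by at most $e^{-\xi}$, where

$$
\frac t\xi\le\max\Big\{2t,\ 24\nu,\ \frac{128L}{t\mu}\Big\}=O\Big(\nu+\sqrt{\frac L\mu}+\frac L{m\mu}\Big).
$$

Multiply these factors, and use $M=K/\omega$ and Lemma 2.1. ∎

In setting (a), neither $R$ nor (4.3) involves $\sigma_1,\dots,\sigma_j$. In setting (b), neither involves $\beta$. The constant $\chi$ may be large, but it affects only the initial phase.

### 4.4. Uniformity in the smoothing parameter

Let $A$ have full column rank, and let $x^\circ$ minimize $J^\circ(x)=\frac12\|Ax-d\|^2+\lambda\|\Psi x\|_1$. Its *active kinks* are the indices in $\mathcal Z=\{i:(\Psi x^\circ)_i=0\}$. Optimality gives

$$
A^T(Ax^\circ-d)+\lambda\Psi^T\pi=0, \tag{4.5}
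$$

with $\pi_i=\operatorname{sign}(\Psi x^\circ)_i$ outside $\mathcal Z$. We call $x^\circ$ *nondegenerate* if the rows $\psi_i^T$, $i\in\mathcal Z$, are independent and $|\pi_i|<1$ on $\mathcal Z$.

**Corollary 4.6.** *Let $x^\circ$ be nondegenerate, $s\ge2$, and $|\mathcal Z|\le k_{\max}-4$. There are $\epsilon_0,\varrho,C'>0$ with the following property. For every $\epsilon\le\epsilon_0$, every $x_0$ with $\|x_0-x^\circ\|\le\varrho$, and every $V_0$, the lagged direction with tSVD compression reduces $J-J^*$ by any factor $\mathrm{tol}\in(0,1)$ within $C'(1+\log(1/\mathrm{tol}))$ iterations. If $\mathcal Z$ contains all rows, any $\varrho$ is allowed, with $C'$ depending on it.*

*Proof.* We use setting (b) with $j=p+s-2$ and $\mu=\sigma_n^2$, and bound its constants independently of $\epsilon$.

As $\epsilon\to0$, $J$ converges uniformly to the strongly convex function $J^\circ$. Hence $x^*\to x^\circ$. For small $\epsilon_0$ and $\varrho$, monotonicity keeps all iterates so close to $x^\circ$ that $\eta_i(x_k)\ge\eta_{\min}>0$ for $i\notin\mathcal Z$. This is the only use of the smallness of $\varrho$.

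The rows in $\mathcal Z$ contribute a matrix of rank at most $j$ to $Q_k$. We may thus take $\tau=\sigma_1^2+\lambda\|\Psi\|^2/\eta_{\min}$, and $\Theta$ is bounded as well.

It remains to verify (4.1). Define the plane vectors $a_i=((\Psi x_k)_i,\epsilon)$ and $n_i=((\Psi x^*)_i,\epsilon)/\eta_i(x^*)$. Using $\nabla J(x^*)=0$ and $\|n_i\|=1$ in (2.1), we obtain

$$
2\Delta_k=\|A(x_k-x^*)\|^2+\lambda\sum_i\frac{\|a_i-\eta_i(x_{k-1})n_i\|^2}{\eta_i(x_{k-1})}.
$$

Let $\pi_i^*=(\Psi x^*)_i/\eta_i(x^*)$. The component of $a_i$ orthogonal to $n_i$ has squared length $(1-\pi_i^{*2})(\Psi(x_k-x^*))_i^2$. Using this for the rows in $\mathcal Z$, and $\eta_{\min}$ for the others, gives (4.1) with

$$
\nu=1+\max_{i\in\mathcal Z}\frac1{1-\pi_i^{*2}}+\frac{\lambda\|\Psi\|^2}{\mu\eta_{\min}},
$$

where terms belonging to an empty set of rows are omitted. Finally, $(x^*,\pi^*)$ satisfies the equation in (4.5), and $\pi_i^*\to\pi_i$ outside $\mathcal Z$. Independence of the remaining rows gives $\pi^*\to\pi$, so $\nu$ stays bounded. ∎

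## 5. Examples and lower bounds

The upper bounds hold for every initial space, and we use this freedom in the examples. We make no claim about the particular initialization in [12].

### 5.1. A model problem

Choose nodes $0<t_0<\dots<t_s$ with Lagrange polynomials $l_i$, and put $\mathcal L=\sum_i|l_i(0)|$. Let $u_0,\dots,u_p,w_0,\dots,w_s$ be the coordinate vectors of $\mathbb R^{p+s+2}$. Take $A$ diagonal and invertible, and let each row of $\Psi$ be a multiple of a coordinate vector, so that $J$ is separable. Assume that

$$
H=A^TA+(\lambda/\epsilon)\Psi^T\Psi\quad\text{satisfies}\quad Hw_i=t_iw_i .
$$

We consider two cases.

- For tSVD, take $x^*=u_0$, and let the eigenvalues of $H$ on $u_1,\dots,u_p$ exceed all the others.
- For SOC, take $x^*=T(u_0+2u_1+\dots+2u_p)$, with $T$ larger than the tolerance.

In both cases we require $\Psi x^*=0$ and set $d=Ax^*$. The starting data are

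$$
x_0=x^*+\alpha z_0,\qquad z_0=\sum_i\sqrt{|l_i(0)|/t_i}\;w_i,\qquad V_0=\operatorname{span}\{u_1,\dots,u_p,x_0,g_0\},
$$

with the basis orthonormalized in this order. The vector $z_0$ is the classical worst-case error for conjugate gradients (CG) [5, 6].

**Lemma 5.1.** *In both cases, for either direction and each fixed multiple $K$ of $s$,*

$$
\lim_{\alpha\to0}\frac{J(x_K)-J^*}{J(x_0)-J^*}=\mathcal L^{-2K/s}.
$$

*Proof.* First consider CG for $H$ with initial error $z_0$. Since $l_i(0)$ has sign $(-1)^i$, the polynomial $\varphi$ of degree $s$ with $\varphi(t_i)=(-1)^i/\mathcal L$ has $\varphi(0)=1$. For any polynomial $q$ of degree at most $s$ with $q(0)=0$,

$$
\sum_i|l_i(0)|\varphi(t_i)q(t_i)=q(0)/\mathcal L=0 .
$$

Thus $\varphi$ is the CG error polynomial after $s$ steps. It multiplies every error component by $\pm1/\mathcal L$. The same happens after each restart, and no residual vanishes.

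Now return to the algorithm. By separability, as long as $u_1,\dots,u_p$ are in the search space, their coordinates stay optimal. They are then eigenvectors of $Q_k\preceq H$ with the same eigenvalues as for $H$, so tSVD retains them. In the SOC case their coefficients are $2T$, while every other coefficient has modulus at most $T+\|x_k-x^*\|$. For small $\alpha$, SOC retains them too.

Write $x_k=x^*+\alpha z_k$. The quantities $g_k/\alpha$, $r_k/\alpha$, and $Q_k$ extend continuously to $\alpha=0$, with values $Hz_k$, $Hz_k$, and $H$. In the cycle starting at $a$, the space is spanned by $u_1,\dots,u_p$, by $x^*+\alpha z_a$, and by the directions divided by $\alpha$.

At $\alpha=0$, these vectors are independent and the recursion for $z_k$ is the restarted CG iteration above. Each $z_k$ is therefore continuous at $\alpha=0$. Since $(J(x_k)-J^*)/\alpha^2\to\frac12z_k^THz_k$, the claim follows. ∎

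### 5.2. Sharpness of the rate

**Theorem 5.2.** *Let $p\le j\le p+s$, $m=p+s-j$, $\sigma^2\ge4\mu>0$, and $\beta>0$, and let $K$ be a positive multiple of $s$. For either direction, there are a problem and starting data with $A^TA\succeq\mu I$, $\sigma_{j+1}\le\sigma$, and $\sup_k\|B_k\|\le\beta$, on which tSVD compression gives the following.*

*If $m\ge1$ and $\omega=s/m$, then*

$$
\frac{J(x_K)-J^*}{J(x_0)-J^*}\ge e^{-5K/R_-},\qquad R_-=\max\Big\{\frac\beta\mu,\ \frac{\omega\sigma}{\sqrt\mu},\ \frac{\omega\sigma^2}{m\mu}\Big\}.
$$

*If $m=0$, the same ratio exceeds $1/2$.*

*Proof.* Use the model problem with eigenvalue $\mu$ on $u_0$, and with $\Psi$ a sufficiently small multiple of $w_s^T$. Let $t_0,\dots,t_m$ be the Chebyshev extreme points of $[\mu,\sigma^2]$, or just $t_0=\mu$ if $m=0$. Take the other nodes to be $Y,2Y,\dots,(s-m)Y$ with $Y$ large. At most $j$ eigenvalues of $H$ exceed $\sigma^2$.

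As $Y\to\infty$, the values $l_i(0)$ for the large nodes tend to zero. The others tend to those for the nodes $t_0,\dots,t_m$ alone. Thus $\mathcal L\to1$ if $m=0$. Otherwise $\mathcal L\to\cosh(ma)$, where

$$
a=2\operatorname{artanh}(\sqrt\mu/\sigma)\le2.2\sqrt\mu/\sigma .
$$

We have $2\log\cosh(ma)\le\min\{m^2a^2,2ma\}<5\min\{m^2\mu/\sigma^2,m\sqrt\mu/\sigma\}$. Lemma 5.1 proves the claim unless the maximum in $R_-$ is $\beta/\mu$.

For that case, take $A=\sqrt\mu I$ and $\Psi=u_0^T$, and choose $d$ so that $x^\circ=(2\lambda/\beta)u_0$. From a start on the positive $u_0$ axis, the iterates stay on this axis and follow

$$
\zeta\mapsto\frac{u_0^TA^Td}{\mu+\lambda/\sqrt{\zeta^2+\epsilon^2}} .
$$

As $\epsilon\to0$, the weight at the fixed point tends to $\beta/2$, and the derivative there tends to $(1+2\mu/\beta)^{-1}>e^{-2\mu/\beta}$. A small $\epsilon$ and a start near the fixed point give the bound. ∎

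For $j\le p+s/2$, this matches Theorem 4.5(a) up to an absolute constant. For larger $j$, the two bounds differ by $O(\omega^2)$.

The theorem also separates compression from restarting at equal memory. Take $j=k_{\max}-4$ and $\beta\le\sigma^2$. Then tSVD with $s=2$ needs $O(\sigma^2/\mu)$ iterations per digit. Restarting can need a number of order $k_{\max}\sigma^2/\mu$.

### 5.3. Solution-oriented compression and many kinks

**Example 5.3.** Let $p,s\ge2$. Use the SOC model problem with eigenvalue $1$ on $u_0,\dots,u_p,w_0$, with $t_i=iY$ for $i\ge1$, and with $\Psi$ a multiple of $w_s^T$ such that $\beta\le1$. Then $\mathcal L\to1$ as $Y\to\infty$. By Lemma 5.1, SOC can take arbitrarily many iterations to halve $J-J^*$. On the same problems $\sigma_{s+1}=\sigma_n=1$. Theorem 4.5(a), with $j=\max\{p,s\}$, bounds the count for tSVD in terms of $k_{\max}$ alone.

**Example 5.4.** Use the tSVD model problem with $A=I$. Let $\Psi$ have the rows $\sqrt i\,w_i^T$ for $1\le i\le s$ and $\sqrt{s+1}\,u_i^T$ for $1\le i\le p$. Then $x^\circ=u_0$ is nondegenerate, with $\pi=0$ and $|\mathcal Z|=k_{\max}-2$. The nodes are $t_i=1+i\lambda/\epsilon$, so $\mathcal L=1+O(\epsilon)$. Halving $J-J^*$ can therefore take order $1/\epsilon$ iterations, from points arbitrarily close to $x^\circ$.

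Piecewise constant images usually have far more active kinks than there are stored vectors. For them, setting (a) is the relevant one, and Example 5.4 shows that uniformity in $\epsilon$ cannot be guaranteed in general.

### 5.4. Comparison of the two search directions

**Theorem 5.5.** *Let $p\ge1$ and $s\ge2$. There are fixed $A,d,\lambda,x_0$ and a matrix $\Psi$ with one row, together with initial spaces $V_0$, for which tSVD compression behaves as follows.*

1. *With the lagged direction, $J-J^*$ is reduced by a factor $\mathrm{tol}$ in $O(1+\log(1/\mathrm{tol}))$ iterations, uniformly as $\epsilon\to0$.*
2. *With the updated direction, $\liminf_{\epsilon\to0}(J(x_k)-J^*)\ge1/32$ for every $k$.*

*Proof.* Add a coordinate vector $u'$ to those of Section 5.1. Let $A$ be the identity on $u',u_1,\dots,u_p$. On $u_0,w_0,\dots,w_s$, let $A$ be diagonal with entries in $(0,1)$, with $A^TAw_i=t_iw_i$. Set

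$$
\lambda=1,\quad\Psi=(u_1+u')^T,\quad d=Au_0+\tfrac12u_1+u',\quad x_0=u_0+u_1+\alpha z_0,
$$

and $V_0=\operatorname{span}\{u_1,\dots,u_p,x_0,g_0\}$. The coordinates $\zeta=u_1^Tx$ and $\zeta'=u'^Tx$ contribute

$$
\tfrac12(\zeta-\tfrac12)^2+\tfrac12(\zeta'-1)^2+|\zeta+\zeta'|
$$

to $J^\circ$. Its minimizer has $(\zeta,\zeta')=(-1/4,1/4)$ and multiplier $\pi=3/4$. Part 1 follows from Corollary 4.6.

For part 2, first run the recursion with $\epsilon=0$. When $\zeta>0$ and $\zeta'=0$, the $u'$ component of the gradient is $-1+1=0$. By induction, all search spaces are orthogonal to $u'$, tSVD retains $u_1,\dots,u_p$, and

$$
\zeta_k'=0,\qquad\zeta_{k+1}=\frac{\zeta_k}{2(1+\zeta_k)}>0 .
$$

Here the retained Ritz values are at least $1$, and all others are below $1$.

The induction requires that no appended vector be dependent. Modulo $u_1,\dots,u_p$, the iterates are $u_0+\alpha z_k$, where $z_k$ follows the recursion in Lemma 5.1 with $H=A^TA$. This recursion is rational in $\alpha$. The Gram determinants of its scaled spanning vectors are rational functions that are nonzero at $\alpha=0$. Fix $\alpha\ne0$ outside the countable set of their zeros and poles.

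For this $\alpha$, every step at $\epsilon=0$ has independent spanning vectors, $\Psi x_k\ne0$, and a gap after the $p$th Ritz value. Each $x_k$ is therefore continuous in $\epsilon$ at zero. Hence $u'^Tx_k\to0$, whereas $u'^Tx^*\to1/4$. The inequality $J(x_k)-J^*\ge\frac12\|A(x_k-x^*)\|^2$ completes the proof. ∎

In this example, the updated direction sees only the sign of $\Psi x_k$ in the limit, and this sign never changes. The lagged residual has $u'$ component $\zeta_k/\zeta_{k-1}-1\ne0$, so it supplies the missing direction.

## 6. Conclusions and future work

Truncated SVD compression deflates leading singular values of the forward operator without any assumption on the accuracy of the retained vectors. With the original MM-GKS residual, it also deflates large eigenvalues produced by reweighting. Both the compression rule and the search direction can change the iteration count by an unbounded factor.

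Several questions remain. For $s\ge2$, we have not decided whether exactly $k_{\max}-3$ singular values can be removed from the rate. Our upper and lower bounds also differ when $\omega$ is large. The analysis concerns the convex functional (1.1) with fixed $\lambda$, and extensions to nonconvex regularizers and streaming data are left for future work.
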